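\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,bm,booktabs,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfalpha}{\bm{\alpha}}
\newcommand{\bfbeta}{\bm{\beta}}
\newcommand{\bfgamma}{\bm{\gamma}}
\newcommand{\dr}{\mathrm{dr}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{assumption}{{\sc Assumption}}
\newtheorem{proposition}{{\sc Proposition}}
\newtheorem{lemma}{{\sc Lemma}}

\begin{document}

\begin{center}
{\Large Median Double-Robust Estimation in Difference-in-Differences:\\[2pt]
Uniform Stochastic Domination of the Locally Efficient Estimator}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
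\end{center}

\centerline{ABSTRACT}

\noindent Double-robust difference-in-differences (DID) estimators are consistent when either a propensity score model or an outcome model is correct, and they reach the semiparametric efficiency bound when both are. We show that they can nevertheless be improved for all symmetric monotone losses at once, under the same robustness requirement. The improvement is based on the median of three estimators: the double-robust estimator and an efficient estimator for each working model. Asymptotically its absolute error is stochastically no larger than that of the double-robust estimator, uniformly over regular classes of distributions under which at least one model is correct. Where both are correct, the improvement is strict exactly when each model, taken alone, lowers the efficiency bound. For every symmetric convex loss, the local worst-case risk there is the average of two Gaussian risks, and no estimator that dominates the double-robust one does better. We also obtain uniformly valid confidence intervals that are shorter than the Wald interval.

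\section{Introduction}\label{sec:intro}

Difference-in-differences (DID) evaluates a treatment by comparing the change in outcomes among treated units with the change among controls. Under a conditional parallel trend assumption, it identifies the average treatment effect for the treated (ATT). The effect can be estimated from a model for the control outcomes \citep{Heckman1997} or from a model for the propensity score \citep{Abadie2005}.

\citet{LiLi2019} combined the two into a double-robust (DR) estimator. Their main result, Proposition 1, states that it is consistent if either model is correct. They also noted that the estimator which is efficient under the propensity score model is not double-robust. \citet{SZ2020} established asymptotic normality of DR DID estimators and showed that they attain the nonparametric efficiency bound when both models are correct. Extensions cover machine-learning fits \citep{Chang2020} and staggered adoption \citep{CS2021}. For the cross-sectional ATT, \citet{ShuTan2018} reduced the variance when only the propensity score model is correct, and remarked that a corresponding improvement under the outcome model was not available. When both models are correct, their estimator again has the nonparametric bound as its variance. That bound is the usual standard of optimality in the union of two working models \citep{RR2001}.

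In this paper, we construct a double-robust estimator that stochastically dominates the locally efficient DR estimator. Let $V$ be the asymptotic variance of the latter, and let $V_1$ and $V_2$ be the efficiency bounds of the two working models taken separately. We prove three facts.
\begin{enumerate}
\item For every tolerance, the new estimator is asymptotically at least as likely as the DR estimator to fall within that tolerance of the truth. This holds uniformly over the union model. Unlike the gain of a superefficient estimator, the gain is therefore not offset by a loss at nearby distributions in the model.
\item Where both models are correct, the domination is strict if $V_1,V_2<V$. For every symmetric convex loss, the worst-case risk nearby is that of an equal mixture of $N(0,V)$ and $N(0,\max(V_1,V_2))$. Where only model $k$ is correct, the risk is that of $N(0,V_k)$.
\item No dominating estimator has smaller worst-case risk. If both models are correct and $\max(V_1,V_2)=V$, every dominating estimator is asymptotically equivalent to the DR estimator.
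\end{enumerate}
No smoothness is required of the function that is modeled incorrectly.

Several ingredients have precedents. The stochastic domination criterion was studied by \citet{Hwang1985} and \citet{BH1989}. Isotonic regression is known to improve on unrestricted estimators in this sense \citep{Kelly1989}, and our median reduces to a two-sample isotonic estimator when one model is grossly wrong. Medians have been used to obtain consistency when a majority of estimators are valid \citep{Han2008}. Our single-model estimators use the orthogonality of \citet{Hausman1978} and the moment approximation of \citet{Chamberlain1987}. \citet{Bickel1984} and \citet{AKS2024} combine a robust estimator with one possibly biased estimator; in that problem a gain at some distributions forces a loss at others. The inadmissibility results of \citet{LMR2026} concern structure-agnostic models, rather than a union of parametric working models. The main new steps here are the two inequalities for Gaussian medians in Proposition \ref{prop:gauss} and the matching lower bound in Proposition \ref{prop:opt}.

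Section \ref{sec:did} sets up the problem and states the results. Section \ref{sec:ill} works through an example, and Section \ref{sec:dis} discusses limitations. The proofs are in the Appendix.

\section{Causal Inference via Difference-in-Differences}\label{sec:did}

\subsection{Causal Estimands}

We observe $N$ independent copies $O_i$ of $O=(Y_0,Y_1,G,\bfX)\sim P$. Here $Y_0$ and $Y_1$ are the outcomes before and after treatment, $G\in\{0,1\}$ indicates the treated group, and $\bfX\in\mathbb{R}^p$ contains pre-treatment covariates. In potential outcome notation, $Y_0=Y_0(0)$ and $Y_1=Y_1(G)$. Write $\Delta=Y_1-Y_0$, $\pi=P(G=1)$ and $e(\bfX)=P(G=1|\bfX)$. With $\theta_g=\E[Y_1(g)|G=1]$, the two estimands of \citet{LiLi2019} are
\[
\tau_{\mathrm{CFD}}=\theta_1-\theta_0,\qquad \tau_{\mathrm{CMF}}=\theta_1/\theta_0,
\]
the crash frequency difference and the crash modification factor. Our results apply to both, and $\tau=\tau(P)$ denotes either one.

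\subsection{Assumptions}

\begin{assumption}\label{asp:pt}(Parallel Trend and Overlap)
Almost surely, $e(\bfX)<1$ and
\[
\E[Y_1(0)-Y_0(0)|\bfX,G=1]=\E[Y_1(0)-Y_0(0)|\bfX,G=0].
\]
\end{assumption}

It follows that $\theta_0=\E[Y_0+m_\Delta(\bfX)|G=1]$, where $m_\Delta(\bfX)=\E[\Delta|\bfX,G=0]$. We therefore treat $\tau$ as a function of the observed-data distribution.

\emph{Model 1} is a parametric model $e(\bfX;\bfalpha)$ for the propensity score. \emph{Model 2} is a parametric model $m(\bfX;\bfbeta)$ for $m(\bfX)=\E[\bfY|\bfX,G=0]$. One may take $\bfY=(Y_0,Y_1)'$, as \citet{LiLi2019} do, or $\bfY=\Delta$. In either case, $m_\Delta(\bfX;\bfbeta)$ denotes the implied mean change.

Let $\eta=(\bfalpha,\bfbeta,\bfgamma)$, where $\bfgamma$ collects any further parameters, such as dispersions. The estimate $\hat\eta$ minimizes $|\sum_i\psi(O_i;\eta)|$ over a compact convex set $\mathcal{H}$. The estimating function $\psi=(\psi_\alpha,\psi_\beta,\psi_\gamma)$ has blocks of the same dimensions as those of $\eta$. We require that $\psi_\alpha$ depend only on $(G,\bfX,\bfalpha)$, and that $\psi_\beta=(1-G)C(\bfX;\eta)\{\bfY-m(\bfX;\bfbeta)\}$ for some matrix function $C$. The results are uniform over any class $\cP$ of the following kind.

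\begin{assumption}\label{asp:reg}(Regular Union Model)
There are a constant $K$ and a function $F$ such that, for every $P\in\cP$:
\begin{enumerate}
\item[(i)] $\E_P\psi(O;\eta)$ has a zero $\eta_P$ at distance at least $1/K$ from the complement of $\mathcal{H}$, and $|\E_P\psi(O;\eta)|\ge|\eta-\eta_P|/K$ on $\mathcal{H}$.
\item[(ii)] At least one working model is correct. If a model is correct, the corresponding block of $\eta_P$ is its true parameter.
\item[(iii)] The two working models, $C$ and $\psi$ are twice continuously differentiable in $\eta$. The working models and their first two derivatives are bounded by $K$. The outcomes, $\psi$ and its first two derivatives are bounded by $F(O)$, and $\E_PF^4\le K$.
\item[(iv)] Both $\pi$ and $e(\cdot\,;\bfalpha)$ lie in $[1/K,1-1/K]$. The variance $V(P)$ defined below is at least $1/K$. For the ratio estimand, $\theta_0\ge1/K$.
\end{enumerate}
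\end{assumption}

These are the usual conditions for estimating equations, stated uniformly. Consider, for example, logistic regression combined with least squares or Poisson regression, with bounded regressors, uniformly nonsingular designs and uniformly interior limiting parameters. Then $\E_P\psi$ is the gradient of a strongly concave function, which gives (i). Throughout, convergence in $\cP$ means convergence in the total variation norm $\|\cdot\|$.

\subsection{Extant Methods: Double Robustness and Efficiency Bounds}

With $w_i=e(\bfX_i;\hat\bfalpha)/\{1-e(\bfX_i;\hat\bfalpha)\}$, the DR estimator $\hat\tau^{\dr}$ of \citet{LiLi2019} is formed from $\hat\theta_1=\sum_iG_iY_{i1}/\sum_iG_i$ and
\begin{equation}\label{eq:dr}
\hat\theta_0^{\dr}=\frac{\sum_iG_i\{Y_{i0}+m_\Delta(\bfX_i;\hat\bfbeta)\}}{\sum_iG_i}
+\frac{\sum_i(1-G_i)w_i\{\Delta_i-m_\Delta(\bfX_i;\hat\bfbeta)\}}{\sum_iG_i}.
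\end{equation}
\citet{SZ2020} replace the last denominator by $\sum_i(1-G_i)w_i$. Everything below holds for either version. Let $\varphi$ be the influence function of $\hat\tau^{\dr}$ under $P$, and let $V=V(P)=\E\varphi^2$. When both models are correct, $V$ is the nonparametric efficiency bound.

Let $\varepsilon=\bfY-m(\bfX)$, and let $\dot e$ and $\dot m$ be the gradient and Jacobian of the working models at $\eta_P$. When model $k$ is correct, define $\cN_k$ by
\begin{align*}
\cN_1&=\mathrm{cl}\big\{a(\bfX)\{G-e(\bfX)\}:\ a\text{ bounded},\ \E[a\dot e]=0\big\},\\
\cN_2&=\mathrm{cl}\big\{(1-G)a(\bfX)'\varepsilon:\ a\text{ bounded},\ \E[(1-G)\dot m'a]=0\big\},
\end{align*}
with closures in $L^2(P)$. Let $\varphi_k$ be the projection of $\varphi$ on $\cN_k$, and put
\[
V_k=V-\E\varphi_k^2,\qquad r(P)=\max\{V_k/V:\ \text{model $k$ is correct under }P\}.
\]
Thus $V_k$ is the classical efficiency bound for an analyst who knows that model $k$ is correct. For model 1, see \citet{Hahn1998} and \citet{CHT2008}.

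Typically $V_1$ and $V_2$ are both below $V$. Consider the additive estimand with $\bfY=\Delta$ and both models correct. Write $w=e/(1-e)$, $\sigma^2(\bfX)=\E[\varepsilon^2|\bfX,G=0]$ and $\tau(\bfX)=\E[\varepsilon|\bfX,G=1]$, and suppose that $\sigma^2$ is bounded away from zero. Then $\varphi=\{G(\varepsilon-\tau)-(1-G)w\varepsilon\}/\pi$, and projecting gives
\begin{equation}\label{eq:gains}
\begin{split}
V-V_1&=\pi^{-2}\min_x\E\Big[e(1-e)\Big\{\tau(\bfX)-\tau-\frac{\dot e'x}{e(1-e)}\Big\}^2\Big],\\
V-V_2&=\pi^{-2}\min_x\E\Big[(1-e)\sigma^2\Big\{w-\frac{\dot mx}{\sigma^2}\Big\}^2\Big].
\end{split}
\end{equation}
For a logistic model with an intercept, the first difference is positive unless the conditional effect is linear in the regressors. The second is positive unless $w\sigma^2$ is a linear combination of the entries of $\dot m$.

\subsection{Median Double-Robust Estimation}

Suppose for the moment that model 1 is correct and model 2 is nearly correct. The scaled error of the DR estimator then behaves like a sum $T=U_0+U+W$ of independent normal variables. The efficient estimator for model 1 removes $U$. The efficient estimator for model 2 removes $W$ but incurs an unknown bias. The following result shows that the median of the three improves on $T$ whatever that bias is. We write $Z$ for a standard normal variable and $\Phi$ for its distribution function.

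\begin{proposition}\label{prop:gauss}
Let $U_0,U,W$ be independent centered normal variables with variances $s_0,s_1,s_2\ge0$, and let $T=U_0+U+W$ have variance $V>0$. For $b\in[-\infty,\infty]$, put
\[
M_b=\med(T,\ T-U,\ T-W-b).
\]
\begin{enumerate}
\item[(a)] For all $t>0$, $\Pr(|M_b|\le t)\ge\Pr(|T|\le t)$. The inequality is strict if $s_1s_2>0$.
\item[(b)] For every even convex $\ell:\mathbb{R}\to[0,\infty)$,
\[
\E\ell(M_b)\le\tfrac12\E\ell\big(\sqrt V Z\big)+\tfrac12\E\ell\big(\sqrt{V-\min(s_1,s_2)}\,Z\big).
\]
\end{enumerate}
\end{proposition}

To build the estimator, fix bounded functions $f_1,f_2,\ldots$ whose span is dense in $L^2(\nu)$ for every finite measure $\nu$ on $\mathbb{R}^p$. Indicators of boxes with rational corners are one choice. For an integer $J$, let $\mathbf{f}=(f_1,\ldots,f_J)'$, and let $D_1$ and $D_2$ be the sample averages of
\[
\mathbf{f}(\bfX)\{G-e(\bfX;\hat\bfalpha)\}\quad\text{and}\quad(1-G)\,\mathbf{f}(\bfX)\otimes\{\bfY-m(\bfX;\hat\bfbeta)\}.
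\]
Let $\hat\Sigma$ be the sandwich estimate of the asymptotic covariance of $(\hat\tau^{\dr},D_1,D_2)$, with blocks indexed by $0,1,2$, and let $\hat V=\hat\Sigma_{00}$. Choose a pilot size $n\to\infty$ with $n/N\to0$, and proceed in three steps.
\begin{enumerate}
\item On the first $n$ units, compute $c_k=\hat\Sigma_{kk}^\dagger\hat\Sigma_{k0}$ and $\hat V_k=\hat V-c_k'\hat\Sigma_{k0}$. Here $\dagger$ inverts the eigenvalues that are at least $J^{-4}$ and sets the others to zero. Using the same units, reject model 1 if $|D_1|>n^{-1/4}$, and reject model 2 if $|D_2|+|\hat\Sigma_{12}|>n^{-1/4}$.
\item On the remaining units, refit the models and compute the DR estimator, denoted $\hat\tau_0$, together with $\hat\tau_k=\hat\tau_0-c_k'D_k$ for $k=1,2$.
\item If model $k$ is the only one not rejected, set $\hat\tau^{\med}=\hat\tau_k$. Otherwise, set
\[
\hat\tau^{\med}=\med(\hat\tau_0,\hat\tau_1,\hat\tau_2).
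\]
\end{enumerate}

For $0\le r\le1$, let $\cB(r)$ be the set of mixtures of the laws $N(0,v)$, $0\le v\le r$. Let $\cA(r)$ be the set of mixtures of these laws and of the laws of $M_b$ with $V=1$, $s_1,s_2\ge1-r$ and $b\in[-\infty,\infty]$. Define
\[
H_r(t)=\inf_{\mu\in\cA(r)}\mu[-t,t],\qquad q_\alpha(r)=\inf\{t>0:H_r(t)\ge1-\alpha\}.
\]
These functions do not depend on the data. By Proposition \ref{prop:gauss} and a compactness argument given in the Appendix,
\begin{equation}\label{eq:H}
H_r(t)\ge2\Phi(t)-1,\qquad q_\alpha(r)\le\Phi^{-1}(1-\alpha/2),\qquad\text{both strictly if }r<1,
\end{equation}
for $t>0$ and $0<\alpha<1$. Our main result strengthens the double robustness of \eqref{eq:dr}.

\begin{proposition}\label{prop:dom}
Under Assumptions \ref{asp:pt} and \ref{asp:reg}, there is a sequence $J_N\to\infty$, not depending on $P$, for which the following hold.
\begin{enumerate}
\item[(a)] For any fixed $J$, and for $J=J_N$, the estimator $\hat\tau^{\med}$ is $\sqrt N$-consistent uniformly over $\cP$. With $\hat\tau^{\dr}$ computed from all $N$ units,
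\[
\liminf_{N\to\infty}\ \inf_{P\in\cP}\ \inf_{t>0}\Big\{P\big(|\hat\tau^{\med}-\tau|\le t\big)-P\big(|\hat\tau^{\dr}-\tau|\le t\big)\Big\}\ge0.
\]
\item[(b)] Let $r(P)<r<1$, and let $J=J_N$ or let $J$ be fixed and large enough. For every sequence $P_N\to P$ in $\cP$ and every $t>0$,
\[
\liminf_{N\to\infty}P_N\Big(|\hat\tau^{\med}-\tau(P_N)|\le t\sqrt{V(P)/N}\Big)\ge H_r(t)>2\Phi(t)-1.
\]
\item[(c)] Fix $J$. Let $\hat r=\min\{1,\,1/J+\max_k\hat V_k/\hat V\}$, where the maximum is over the models not rejected, and let $\hat r=1$ if both are rejected. The interval
\[
\hat\tau^{\med}\pm q_\alpha(\hat r)\sqrt{\hat V/N}
\]
has asymptotic coverage at least $1-\alpha$, uniformly over $\cP$. It is never longer than the Wald interval with the same $\hat V$. If $r(P)<1$ and $J$ is large enough, it is shorter by a fixed factor with probability tending to one.
\end{enumerate}
\end{proposition}

We next show that the size of the improvement is optimal. Call an estimator $\tilde\tau$ \emph{safe at} $P$ if
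\begin{equation}\label{eq:safe}
\liminf_{N\to\infty}Q_N\Big(|\tilde\tau-\tau(Q_N)|\le t\sqrt{V(P)/N}\Big)\ge2\Phi(t)-1\quad\text{for all }t>0,
\end{equation}
whenever $Q_N\to P$ in $\cP$ and the product laws $Q_N^N$ are contiguous to $P^N$. In words, a safe estimator is locally never worse than the DR estimator. Both $\hat\tau^{\dr}$ and $\hat\tau^{\med}$ are safe at every $P$. We measure the local worst-case risk by
\[
\mathcal{R}_\ell(\tilde\tau,P)=\lim_{L\to\infty}\ \lim_{\epsilon\downarrow0}\ \limsup_{N\to\infty}\ \sup_{Q\in\cP:\,\|Q-P\|\le\epsilon}\E_Q\min\Big[\ell\big(\sqrt N\{\tilde\tau-\tau(Q)\}\big),L\Big].
\]

A lower bound requires that $\cP$ contain enough distributions near $P$. Call $P$ \emph{interior} if three conditions hold for some $c>0$. First, $c\le e(\bfX)\le1-c$. Second, $\E[\varepsilon\varepsilon'|\bfX,G=0]\succeq cI$ and $\E[|\varepsilon|^3|\bfX,G=0]\le1/c$. Third, $\cP$ contains every $Q$ with $|dQ/dP-1|\le c$ under which a working model is correct.

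\begin{proposition}\label{prop:opt}
Under Assumptions \ref{asp:pt} and \ref{asp:reg}, let $P$ be interior and let $J=J_N$.
\begin{enumerate}
\item[(a)] For every even convex $\ell:\mathbb{R}\to[0,\infty)$, the estimator $\hat\tau^{\med}$ minimizes $\mathcal{R}_\ell(\cdot,P)$ among all estimators that are safe at $P$, and
\begin{equation}\label{eq:bound}
\mathcal{R}_\ell(\hat\tau^{\med},P)=
\begin{cases}
\frac12\E\ell\big(\sqrt VZ\big)+\frac12\E\ell\big(\sqrt{\max(V_1,V_2)}\,Z\big),&\text{both models correct},\\[3pt]
\E\ell\big(\sqrt{V_k}\,Z\big),&\text{only model $k$ correct}.
\end{cases}
\end{equation}
\item[(b)] If both models are correct and $\max(V_1,V_2)=V$, every estimator that is safe at $P$ equals $\hat\tau^{\dr}+o_P(N^{-1/2})$.
\end{enumerate}
\end{proposition}

One estimator is thus optimal for all these losses simultaneously. Propositions \ref{prop:dom}(b) and \ref{prop:opt}(b) also give a dichotomy. At an interior distribution where both models are correct, the DR estimator can be strictly dominated if and only if $V_1<V$ and $V_2<V$.

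These results are compatible with classical efficiency theory. The convolution theorem concerns regular estimators, whereas the limit law of the median depends on $b$. The local asymptotic minimax theorem assumes that the tangent set is a convex cone \citep[Theorem 25.21]{vdV1998}, whereas here it is a union of two linear spaces.

\section{Illustration}\label{sec:ill}

Let $X=\pm1$ with equal probability, and let $e(X)=1/5$. Among treated units, let $\Delta|X\sim N(X,1)$. Among controls, let $\Delta|X$ be centered normal, with variance $1$ if $X=-1$ and $9$ if $X=1$. Take $\bfY=\Delta$ and intercept-only working models, so that both are correct. For the additive estimand, $V=16.25$, and \eqref{eq:gains} gives $V_1=V_2=12.25$.

When $s_1=s_2=s$, Gaussian integration by parts applied to $M_b=T-\med(0,U,W+b)$ gives
\[
\E M_b^2=V-s+\tfrac12\E\min\{U^2,(W+b)^2\}.
\]
Table \ref{tb:ill} evaluates this at $b=0$ and $b=\pm\infty$. Relative to the efficiency bound $V$, the median lowers the limiting mean squared error by $20\%$ at $P$ and by $12\%$ in the worst case nearby.

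\begin{table}[htbp]
\centering
\caption{Second moment of the limit law of the scaled error. The entries are analytic values.}\label{tb:ill}\vspace{0.1in}
\begin{tabular}{lcc}
\toprule
Estimator & At $P$ & Worst case near $P$ in the union model\\ \midrule
Locally efficient DR & 16.25 & 16.25\\
Efficient under one model & 12.25 & $\infty$\\
Median DR & 12.98 & 14.25\\ \bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:dis}

The premise that at least one working model is correct carries information which the usual DR estimator leaves unused. Near a distribution where both are correct, consider an oracle who is told of one correct model. The median recovers exactly half of that oracle's reduction in worst-case risk, and half is the most that a safe estimator can recover.

The results have several limitations. First, they are asymptotic, and the pilot sample is a device for the proofs that may be wasteful in small studies. The sequence $J_N$ comes from a diagonal argument and is not explicit, although domination and interval coverage hold for every fixed $J$. Second, the comparison with the DR estimator does not extend to distributions under which both models are wrong. Third, optimality is within the class \eqref{eq:safe}; we make no claim about estimators that accept a deterioration under one loss in return for a gain under another.

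Finally, convexity cannot be dropped from Proposition \ref{prop:gauss}(b). If $s_0=b=0$ and $s_1s_2>0$, then $M_0=T$ when $UW<0$, and $|M_0|=\max(|U|,|W|)$ otherwise. The gain in $\Pr(|\cdot|\le t)$ is then $O(t^2)$ as $t\to0$, while that of the Gaussian mixture is of order $t$. We therefore do not claim that the intervals in Proposition \ref{prop:dom}(c) are the shortest possible.

\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:gauss}}

The median $M_b$ is continuous in $(U_0,U,W,b)\in\mathbb{R}^3\times[-\infty,\infty]$ and satisfies $|M_b|\le|T|+|U|$. Also, $-M_b$ has the law of $M_{-b}$.

\emph{Part (a).} Assume $s_1s_2>0$; the weak inequality in the other cases follows by taking limits. Put $T_1=T-U$, $T_2=T-W$ and
\[
p_b(t)=\Pr(T>t,\ T_1<t,\ T_2<t+b).
\]
The median and $T$ lie on opposite sides of $t$ exactly when both other arguments lie on the side opposite to $T$. By symmetry of the normal law,
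\[
\Pr(T>t)-\Pr(M_b>t)=p_b(t)-p_{-b}(-t).
\]
Adding the same identity for $-b$ gives
\begin{equation}\label{eq:pb}
\Pr(|M_b|\le t)-\Pr(|T|\le t)=\{p_b(t)-p_b(-t)\}+\{p_{-b}(t)-p_{-b}(-t)\}.
\end{equation}

Write $W=\kappa T_1+W^*$, where $\kappa=s_2/(s_0+s_2)>0$ and $T_1,U,W^*$ are independent. Let $g$ be the density of $T_1$. Conditioning on $T_1=t-y$ gives, for all real $t$,
\[
p_b(t)=\int_0^\infty g(t-y)\Pr\{U>y,\ W^*+\kappa(t-y)>U-y-b\}\,dy.
\]
The probability in the integrand is nondecreasing in $t$, and $g(t-y)>g(-t-y)$ for $t,y>0$. Hence $p_b(t)\ge p_b(-t)$ for $t>0$, strictly if $p_b(t)>0$. The event defining $p_{|b|}(t)$ contains a neighborhood of $(U_0,U,W)=(0,2t/3,2t/3)$, so it has positive probability. Thus \eqref{eq:pb} is positive.

\emph{Part (b).} Every finite even convex function is a constant plus an integral of the functions $\ell_t(y)=(|y|-t)_+$, $t\ge0$, against a nonnegative measure. It therefore suffices to treat $\ell=\ell_t$. The function $y\mapsto\E\ell_t(U_0+y)$ is again finite, even and convex. Applying the same representation to it reduces the claim to $s_0=0$ and $\ell=\ell_t$. By continuity and symmetry, we may also assume $s_1s_2>0$ and $0\le b<\infty$.

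Let $S_1$ and $S_2$ be the survival functions of $U$ and $W$, and put $\Psi_k(x)=\int_x^\infty S_k$. Then $\frac12\E\ell(U)=\Psi_1(t)$ and $\frac12\E\ell(W)=\Psi_2(t)$. Since $M_\infty=W+\min(U,0)$, symmetry gives $\E\ell(M_\infty)=\frac12\E\ell(T)+\Psi_2(t)$. With $\Lambda=\E\ell(M_\infty)-\E\ell(M_b)$, the claim becomes
\begin{equation}\label{eq:goal}
\Lambda\ge0\quad\text{if }s_1\le s_2,\qquad\Lambda+\Psi_1(t)-\Psi_2(t)\ge0\quad\text{if }s_1\ge s_2.
\end{equation}

We first compute $\Lambda$. Because $M_b=T-\med(0,U,W+b)$,
\begin{align*}
\ell(T)-\ell(M_b)={}&\int_0^\infty\ell'(T-x)\one\{U>x,\,W+b>x\}\,dx\\
&-\int_0^\infty\ell'(T+x)\one\{U<-x,\,W+b<-x\}\,dx.
\end{align*}
Take expectations, change the signs of $(U,W)$ in the second integral, and subtract the same identity for $b=\infty$. This yields
\[
\Lambda=\E\int_0^\infty\ell'(T-x)\one\{U>x\}\big(\one\{W>x+b\}-\one\{W<x-b\}\big)\,dx.
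\]
Insert $\ell'(y)=\one\{y>t\}-\one\{y<-t\}$. The term with $W>x+b$ and $T-x<-t$ vanishes. In the term with $W<x-b$ and $T-x<-t$, replace $W$ by $-W$ and $x$ by $U-x$. Integrating over $x$ then gives
\begin{equation}\label{eq:three}
\begin{split}
\Lambda={}&\E\{\min(U,\,W-b,\,U+W-t)\}_++\E\{\min(U,\,W-t,\,U+W-b)\}_+\\
&-\E\{U-b-t-(W-t)_+-(-W-b)_+\}_+.
\end{split}
\end{equation}

This expression is symmetric in $(b,t)$, so we evaluate it for $b\le t$. The variable in the first expectation is the length of the set
\[
\{y\in(b,t):y<W,\ t-y<U\}\cup\{y>t:y<W,\ y-b<U\},
\]
as one checks separately for $U\ge t-b$ and $U<t-b$. The variable in the second is $\{\min(U,W-t)\}_+$. For the third, note that $(W-t)_++(-W-b)_+$ exceeds $x>0$ with probability $S_2(t+x)+S_2(b+x)$. The three expectations in \eqref{eq:three} are therefore
\begin{gather*}
\int_b^tS_2(y)S_1(t-y)\,dy+\int_t^\infty S_2(y)S_1(y-b)\,dy,\qquad\int_t^\infty S_2(y)S_1(y-t)\,dy,\\
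\Psi_1(b+t)-\int_t^\infty S_2(y)S_1(y+b)\,dy-\int_b^\infty S_2(y)S_1(y+t)\,dy.
\end{gather*}
Consequently, for all $b,t\ge0$,
\begin{equation}\label{eq:Lambda}
\Lambda=I(b,t)+I(t,b)-\Psi_1(b+t),\qquad I(b,t)=\int_b^\infty S_2(y)\{S_1(|y-t|)+S_1(y+t)\}\,dy.
\end{equation}

On $[0,\infty)$, $S_k$ is nondecreasing in $s_k$. By \eqref{eq:Lambda}, $\Lambda$ is nondecreasing in $s_2$. Likewise,
\[
\Lambda+\Psi_1(t)-\Psi_2(t)=I(b,t)+I(t,b)+\int_t^{t+b}S_1-\Psi_2(t)
\]
is nondecreasing in $s_1$. Both cases of \eqref{eq:goal} thus reduce to showing $\Lambda\ge0$ when $s_1=s_2$.

Drop the subscripts, and take $b\le t$ by symmetry. Since $S$ is log-concave and $S(0)=1/2$, we have $S(x)S(y)\ge S(x+y)/2$ for $x,y\ge0$. Therefore
\begin{align*}
I(b,t)+I(t,b)&\ge\tfrac12(t-b)S(t)+\tfrac14\{\Psi(t)+\Psi(t+2b)+\Psi(2t-b)+\Psi(2t+b)\}\\
&\ge\tfrac12(t-b)S(t)+\tfrac12\Psi(t+b)+\tfrac12\Psi(2t)\\
&\ge\Psi(t+b).
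\end{align*}
The second inequality uses convexity of $\Psi$, and the third uses $\Psi(t+b)-\Psi(2t)\le(t-b)S(t)$. Hence $\Lambda\ge0$. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:dom}}

We first verify \eqref{eq:H}. The sets $\cA(r)$ and $\cB(r)$ consist of mixtures of weakly continuous families over compact parameter sets. They are therefore weakly compact, and for $r<1$ each is the intersection of the corresponding sets with $r'>r$. None of these laws has an atom outside zero. Indeed, $M_b=T$ if $s_1=0$. If $s_1>0$, then $T$ and $T-W$ have densities, and $T-U$ has a density or is zero. Hence the mass of $[-t,t]$ is jointly continuous in $t>0$ and the parameters. The infimum defining $H_r(t)$ is thus attained and continuous in $t$, and \eqref{eq:H} follows from Proposition \ref{prop:gauss}(a).

Let $d_k=d_k(P)$ be the population version of $D_k$, evaluated at $\eta_P$.

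\begin{lemma}\label{lem:lin}
Fix $J$. Uniformly over $P\in\cP$, a sample of size $N$ satisfies
\[
(\hat\tau^{\dr}-\tau,\ D_1-d_1,\ D_2-d_2)=\frac1N\sum_{i=1}^N(\varphi,\chi_1,\chi_2)(O_i)+O_P(N^{-1}),\qquad\hat\Sigma=\Sigma+O_P(N^{-1/2}).
\]
Here $(\varphi,\chi_1,\chi_2)$ has mean zero, covariance $\Sigma=\Sigma(P)$ and uniformly bounded fourth moments. The maps $d_k$ and $\Sigma$ are continuous on $\cP$. If model $k$ is correct, then $d_k=0$. If model 2 is correct, then $\Sigma_{12}=0$.
\end{lemma}

\noindent\emph{Proof.} The function $\psi$ is Lipschitz in $\eta$ with envelope $F$. Chebyshev's inequality on finite nets of $\mathcal{H}$ gives a law of large numbers that is uniform in $\eta$ and $P$. By Assumption \ref{asp:reg}(i), $\hat\eta$ is uniformly consistent, and the Jacobian $\Gamma=\E_P\partial_\eta\psi(O;\eta_P)$ has an inverse of norm at most $K$. With probability tending to one, $\hat\eta$ is then an interior minimizer with a nonsingular sample Jacobian, and hence an exact root. Taylor expansion gives
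\[
\hat\eta-\eta_P=\frac1N\sum_i\xi(O_i)+O_P(N^{-1}),\qquad\xi=-\Gamma^{-1}\psi(\cdot\,;\eta_P).
\]

The statistics $\hat\tau^{\dr}$ and $D_k$ are smooth functions of sample averages evaluated at $\hat\eta$, with limiting denominators bounded away from zero. A second Taylor expansion gives their linear representation. The centering of $\hat\tau^{\dr}$ is $\tau$ by the usual double robustness argument. Under model 2, the first term of \eqref{eq:dr} has population value $\theta_0$ and the second has value zero. Under model 1, the second has population value $\E[m_\Delta(\bfX)-m_\Delta(\bfX;\bfbeta_P)|G=1]$, which cancels the bias of the first.

The averages entering $\hat\Sigma$ have envelopes and Lipschitz constants of order $1+F^2$, which gives its rate. The corresponding expectations at a fixed $\eta$ change by $O(\|Q-P\|^{1/2})$ when $P$ is replaced by $Q$, by the Cauchy--Schwarz inequality. Together with $|\eta_Q-\eta_P|\le K|\E_Q\psi(O;\eta_P)|$, this proves continuity.

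The components of $\chi_1$ and $\chi_2$ associated with $f_j$ are
\begin{equation}\label{eq:chi}
\begin{split}
\chi_{1j}&=f_j\{G-e(\bfX;\bfalpha_P)\}-d_{1j}-\E[f_j\dot e']\xi_\alpha,\\
\chi_{2j}&=(1-G)f_j\{\bfY-m(\bfX;\bfbeta_P)\}-d_{2j}-\E[(1-G)f_j\dot m]\xi_\beta.
\end{split}
\end{equation}
Clearly $d_k=0$ under model $k$. The $\bfalpha$-rows of $\Gamma$ vanish outside their diagonal block, so $\xi_\alpha$ and $\chi_1$ are functions of $(G,\bfX)$. Under model 2, the $\bfbeta$-rows also vanish outside their diagonal block. Then $\xi_\beta$ and $\chi_2$ have mean zero given $(G,\bfX)$, and so $\Sigma_{12}=0$. \hfill$\square$

\medskip
\emph{Step 1: limit laws for fixed $J$.} Define
\[
r_{k,J}(P)=\min\Big\{1,\ \min_{|a|\le J}\frac{\E(\varphi-a'\chi_k)^2}{V}+\frac{3\sqrt K}{J}\Big\}.
\]
Put $\cL_J(P)=\cB(r_{k,J})$ if $|d_{3-k}|\ge1/J$, which can hold for at most one $k$. Otherwise, put $\cL_J(P)=\cA(\max_kr_{k,J})$. Let $\mu_{N,J,P}$ be the law of $\sqrt{N/V}(\hat\tau^{\med}-\tau)$ under $P$. We claim that, in the L\'evy--Prokhorov metric,
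\begin{equation}\label{eq:dist}
\epsilon_{N,J}=\sup_{P\in\cP}\mathrm{dist}\{\mu_{N,J,P},\cL_J(P)\}\to0\qquad(N\to\infty).
\end{equation}

It suffices to show that every sequence $P_N$ has a subsequence along which the distance tends to zero. Pass to a subsequence on which the same model $k$ is always correct, $\Sigma(P_N)$ converges to some $\Sigma$, and the same case in the definition of $\cL_J$ applies. Write $j=3-k$ and $V=\Sigma_{00}$.

For $i=1,2$, the pilot coefficients satisfy
\begin{equation}\label{eq:haus}
c_i'\hat\Sigma_{ii}c_i=c_i'\hat\Sigma_{i0},\qquad
\hat V_i\le\min_{|a|\le J}\big(\hat V-2a'\hat\Sigma_{i0}+a'\hat\Sigma_{ii}a\big)+2\hat V^{1/2}/J.
\end{equation}
To see the inequality, split $a$ between the retained and discarded eigenspaces of $\hat\Sigma_{ii}$. The vector $c_i$ minimizes the quadratic on the retained eigenspaces. The discarded part $a_*$ satisfies $(a_*'\hat\Sigma_{i0})^2\le\hat V\,a_*'\hat\Sigma_{ii}a_*\le\hat VJ^{-2}$, because $\hat\Sigma$ is positive semidefinite.

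The $c_i$ are tight. Along a further subsequence, they converge in law jointly with the rejection indicators and with $b_N=\sqrt N\,c_j'd_j(P_N)\in[-\infty,\infty]$. We keep the notation $c_i$ and write $b$ for the limits. The second sample is independent of the pilot. By Lemma \ref{lem:lin} and the Lindeberg theorem, its centered and scaled statistics converge to $(T,\Xi_1,\Xi_2)\sim N(0,\Sigma)$, independently of the pilot limits.

Condition on the pilot limits, and set $U=c_k'\Xi_k$, $W=c_j'\Xi_j$ and $v_i=V-c_i'\Sigma_{i0}$. By \eqref{eq:haus},
\[
\mathrm{Cov}(T,U)=\mathrm{Var}(U)=V-v_k,\qquad\mathrm{Cov}(T,W)=\mathrm{Var}(W)=V-v_j.
\]
Since $V\ge1/K$, \eqref{eq:haus} also shows that $v_i/V\le r_{i,J}(P_N)$ almost surely, for all $N$ beyond a nonrandom index.

Model $k$ is rejected with probability tending to zero, by Lemma \ref{lem:lin}. If model $j$ is rejected, the scaled error has limit $T-U\sim N(0,v_k)$. If it is not, the limit is $\med(T,T-U,T-W-b)$. The second case has limiting probability zero when $|d_j(P_N)|\ge1/J$. It also has limiting probability zero when $\Sigma_{12}\ne0$, because then $j=2$ and the pilot detects the covariance. When $\Sigma_{12}=0$, the variables $U$, $W$ and $T-U-W$ are independent, so the median is of the form in Proposition \ref{prop:gauss}. The limit of $\mu_{N,J,P_N}$ therefore belongs to $\cL_J(P_N)$ for all large $N$. This proves \eqref{eq:dist}.

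\emph{Step 2: growing $J$.} Choose $N_1<N_2<\cdots$ such that $\epsilon_{N,J}\le1/J$ for $N\ge N_J$. For $N\ge N_1$, let $J_N=\max\{J:N_J\le N\}$. Then $J_N\to\infty$ and $\epsilon_{N,J_N}\to0$.

Fix $P$, and suppose model $k$ is correct. Any bounded $a$ in the definition of $\cN_k$ can be approximated, componentwise, by linear combinations of the $f_j$ in $L^2(\nu)$, where $d\nu=\{1+\E[(1-G)|\varepsilon|^2|\bfX]\}\,dP_{\bfX}$. In the corresponding combinations of \eqref{eq:chi}, the coefficients of $\xi$ tend to zero. Thus $\cN_k$ lies in the closed span of the components of all the $\chi_{kj}$, and $\lim_Jr_{k,J}(P)\le V_k/V$. If instead model $k$ is incorrect, density of the $f_j$ implies $|d_k(P)|>1/J$ for large $J$.

Now $r_{k,J}$ is nonincreasing in $J$, $|d_k|$ is nondecreasing in $J$, and both are continuous in $P$. For each $r>r(P)$, there are therefore an integer $J_0$ and a neighborhood of $P$ on which
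\begin{equation}\label{eq:incl}
\cL_J(Q)\subset\cA(r\wedge1)\quad\text{for all }J\ge J_0.
\end{equation}
If only one model is correct under $P$, the same holds with $\cB$ in place of $\cA$.

\emph{Step 3: conclusions.} Every $\cL_J(P)$ is contained in the compact set $\cA(1)$. Along any sequence $P_N$, the standardized errors are therefore tight, and their limit laws lie in $\cA(1)$. Those of $\hat\tau^{\dr}$ converge to $N(0,1)$ by Lemma \ref{lem:lin}. For (a), consider standardized thresholds converging to some $t\in[0,\infty]$. The case $t=0$ is immediate, the case $t=\infty$ follows from tightness, and the remaining cases follow from \eqref{eq:H} and the absence of atoms. Part (b) follows in the same way from \eqref{eq:incl} and continuity of $V$.

For (c), return to the subsequence of Step 1. Let $r_*$ be the largest $v_i/V$ among the models not rejected, and put $r'=\min\{1,r_*+1/(2J)\}$. Given the pilot limits, the standardized error has a law in $\cA(r')$. In an almost sure representation of the joint convergence, $\hat r\ge r'$ eventually. The function $q_\alpha$ is nondecreasing, $q_\alpha(r')>0$, and there are no atoms outside zero. The limiting coverage is thus at least $\E H_{r'}\{q_\alpha(r')\}\ge1-\alpha$.

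Finally, suppose $r(P)<r<1$ and $J$ is large. Step 2 and \eqref{eq:haus} show that $\hat r\le r$ with probability tending to one. The statements about length now follow from \eqref{eq:H}. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:opt}}

\emph{Upper bound.} Let $P_N\to P$. By \eqref{eq:incl}, every limit law of the standardized error lies in $\cA(r(P))$, and it lies in $\cB(r(P))$ if only one model is correct. The loss $\min(\ell,L)$ is bounded and continuous. Proposition \ref{prop:gauss}(b) therefore shows that $\mathcal{R}_\ell(\hat\tau^{\med},P)$ is at most the right side of \eqref{eq:bound}.

For the lower bound, we need local alternatives inside each working model.

\begin{lemma}\label{lem:path}
Let $P$ be interior with model $k$ correct, and let $h\in L^2(P)$ have mean zero and be orthogonal to $\cN_k$. There are $Q_N\to P$ in $\cP$ such that
\[
\log\frac{dQ_N^N}{dP^N}=\frac1{\sqrt N}\sum_ih(O_i)-\frac12\E h^2+o_P(1),\qquad\sqrt N\{\tau(Q_N)-\tau(P)\}\to\E[\varphi h].
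\]
\end{lemma}

\noindent\emph{Proof.} Write $\E_0$ for expectation given $(\bfX,G=0)$, and let $\varepsilon_L=\varepsilon\one\{|\varepsilon|\le L\}$. For large $L$, the matrix $\E_0[\varepsilon\varepsilon_L']$ is at least $cI/2$. Thus
\[
\zeta=(\E_0[\varepsilon\varepsilon_L'])^{-1}(\varepsilon_L-\E_0\varepsilon_L)
\]
is bounded, with $\E_0\zeta=0$ and $\E_0[\varepsilon\zeta']=I$. Decompose
\[
h=h_X(\bfX)+\frac{G-e}{e(1-e)}\,u_1(\bfX)+Gh_1+(1-G)\{h_0+u_2(\bfX)'\zeta\},
\]
where $u_2=\E_0[\varepsilon h]$, $\E h_X=0$, $\E[h_1|\bfX,G=1]=0$, $\E_0h_0=0$ and $\E_0[\varepsilon h_0]=0$.

If $k=1$, then $\E[au_1]=0$ for all bounded $a$ with $\E[a\dot e]=0$. Hence $u_1=\dot e'x$ for some vector $x$. Similarly, $u_2=\dot mx$ if $k=2$. The other components can be approximated in $L^2$ by bounded functions satisfying the same constraints. To do so, truncate and recenter them, and then replace $h_0$ by $h_0-\E_0[\varepsilon h_0]'\zeta$. By a diagonal argument, it suffices to treat bounded components.

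If $k=1$, put $e_z=e(\cdot\,;\bfalpha_P+zx)$ and $m_z=m+zu_2$. If $k=2$, put $e_z=e+zu_1$ and $m_z=m(\cdot\,;\bfbeta_P+zx)$. With $z=N^{-1/2}$, define
\[
\frac{dQ_N}{dP}=(1+zh_X)\Big\{1+\frac{(G-e)(e_z-e)}{e(1-e)}\Big\}\Big[1+zGh_1+(1-G)\{zh_0+(m_z-m)'\zeta\}\Big].
\]
For large $N$, this is a probability law with propensity score $e_z$ and control mean $m_z$. Its density is $1+zh+O(z^2)$ uniformly. Hence $Q_N\in\cP$, and expanding the logarithm gives the first assertion.

Under $Q_N$, Lemma \ref{lem:lin} gives $\sqrt N\{\hat\tau^{\dr}-\tau(Q_N)\}\to N(0,V)$ in law. Le Cam's third lemma gives $\sqrt N\{\hat\tau^{\dr}-\tau(P)\}\to N(\E[\varphi h],V)$. Comparing the two proves the second assertion. \hfill$\square$

\medskip
\emph{Reduction to a Gaussian problem.} Let $\tilde\tau$ be safe at $P$, and let $k$ be a correct model with the largest $V_k$. By \eqref{eq:safe}, $\sqrt N\{\tilde\tau-\tau(P)\}$ is tight under $P$. Along a subsequence,
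\[
\Big(\sqrt N\{\tilde\tau-\tau(P)\},\ \frac1{\sqrt N}\sum_i(\varphi-\varphi_k)(O_i),\ \frac1{\sqrt N}\sum_i\varphi_k(O_i)\Big)\to(\delta,A,B)
\]
in law. Put $T=A+B$. For $h=a_1(\varphi-\varphi_k)+a_2\varphi_k$, let $\Pr_h$ be this limit law reweighted by $\exp(a_1A+a_2B-\frac12\E h^2)$, and let $\vartheta_h=\E[\varphi h]$. The conditional law of $\delta$ given $(A,B)$ does not depend on $h$, and $T\sim N(\vartheta_h,V)$ under $\Pr_h$.

Call $h$ \emph{feasible} if it is orthogonal to $\cN_i$ for some correct model $i$. For such $h$, Le Cam's third lemma \citep[Theorem 6.6]{vdV1998} shows that $\Pr_h$ is the limit law under the alternatives of Lemma \ref{lem:path}. Condition \eqref{eq:safe} then gives
\begin{equation}\label{eq:tail}
\Pr\nolimits_h(|\delta-\vartheta_h|>y)\le2\Phi(-y/\sqrt V)\le\exp\{-y^2/(2V)\},\qquad y>0.
\end{equation}

\emph{A one-sided restriction.} We use a change of measure, in the spirit of the constrained risk inequality of \citet{BL1996}. Suppose that $h$ and $h-a\varphi$ are both feasible, with $a>0$. Their targets differ by $aV$, and
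\[
d\Pr\nolimits_h/d\Pr\nolimits_{h-a\varphi}=\exp\{a(T-\vartheta_h)+a^2V/2\}.
\]
For $\epsilon>0$ and $x>-aV$, applying \eqref{eq:tail} at $h-a\varphi$ gives
\[
\Pr\nolimits_h(\delta-\vartheta_h>x,\ T-\vartheta_h\le x-\epsilon)\le\exp\Big\{a(x-\epsilon)+\frac{a^2V}2-\frac{(aV+x)^2}{2V}\Big\}\le\exp(-a\epsilon).
\]
If $\delta>T+2\epsilon$ and $|T-\vartheta_h|\le y$, this event occurs for some $x\in\epsilon\mathbb{Z}$ with $|x|\le y+2\epsilon$. Sum over these finitely many $x$, let $a\to\infty$, and then let $y\to\infty$. Uniformly over feasible pairs $(h,h-a\varphi)$, we obtain
\begin{equation}\label{eq:oneside}
\Pr\nolimits_h(\delta>T+2\epsilon)\to0\qquad(a\to\infty).
\end{equation}

\emph{Part (b).} Here $\varphi_k=0$, so every multiple of $\varphi$ is feasible. Taking $h=0$ in \eqref{eq:oneside} gives $\delta\le T$ almost surely. The mirror-image argument, with $h+a\varphi$, gives $\delta\ge T$. This holds for every convergent subsequence, so $\tilde\tau-\hat\tau^{\dr}=o_P(N^{-1/2})$.

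\emph{Lower bound in part (a).} Suppose both models are correct. The spaces $\cN_1$ and $\cN_2$ are orthogonal, so $V_1+V_2\ge V$ and $V_k>0$. The direction $h=a(\varphi-\varphi_k)$ is feasible through model $k$. The direction $h-a\varphi=-a\varphi_k$ is feasible through the other model. Hence \eqref{eq:oneside} applies. Under $\Pr_h$, the variables $A\sim N(\vartheta,V_k)$ and $B\sim N(0,V-V_k)$ are independent, where $\vartheta=aV_k$.

Let $\bar\ell=\min(\ell,L)$ and $\rho(y)=\E\bar\ell(\sqrt{V_k}Z+y)$. The function $\rho$ is continuous and even. It is nondecreasing in $|y|$, because a centered normal law gives less mass to an interval as the interval's center moves away from zero.

Draw $\vartheta$ uniformly from $[\lambda,2\lambda]$. The joint law of $(A,A-\vartheta)$ is within $O(1/\lambda)$, in total variation, of the product of this uniform law and $N(0,V_k)$. The variable $B$ is independent of that pair, and $\delta$ is drawn from a fixed kernel given $(A,B)$. Writing $\delta-\vartheta=(A-\vartheta)+(\delta-A)$, we get
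\[
\E\bar\ell(\delta-\vartheta)=\E\rho(\delta-A)+o(1)\qquad(\lambda\to\infty).
\]
By \eqref{eq:oneside}, $\delta-A\le B+2\epsilon$ with probability tending to one, and on that event $|\delta-A|\ge(-B-2\epsilon)_+$. Letting $\lambda\to\infty$ and then $\epsilon\downarrow0$ yields
\begin{align*}
\sup_{h\text{ feasible}}\E_h\bar\ell(\delta-\vartheta_h)&\ge\E\rho\{(-B)_+\}=\tfrac12\rho(0)+\tfrac12\E\rho(B)\\
&=\tfrac12\E\bar\ell\big(\sqrt{V_k}Z\big)+\tfrac12\E\bar\ell\big(\sqrt VZ\big).
\end{align*}
Each risk on the left is a subsequential limit of risks along some $Q_N\to P$ in $\cP$. Letting $L\to\infty$ shows that $\mathcal{R}_\ell(\tilde\tau,P)$ is at least the first line of \eqref{eq:bound}.

If only model $k$ is correct, the directions $a(\varphi-\varphi_k)$ remain feasible. The same averaging, with $\rho(\delta-A)\ge\rho(0)$, gives the second line of \eqref{eq:bound}; the case $V_k=0$ is trivial. Finally, $\hat\tau^{\med}$ is safe by Proposition \ref{prop:dom}(a), so it attains the minimum. \hfill$\square$

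\end{document}
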